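# A stochastic gradient method with non-monotone line search on nonsmooth losses: exact conditions on the mini-batch growth

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic gradient method; Non-monotone line search; Nonsmooth optimization; Deep learning

**Abstract.** We study the stochastic gradient method of Franchini, Porta, Ruggiero, Trombini and Zanni, which combines a non-monotone Armijo search with mini-batch sizes $N_k$ fixed in advance. Its known analysis needs Lipschitz gradients, which ReLU networks lack, and Armijo searches can stall at the kinks of a nonsmooth function. We show that the sampling noise in the stored loss values can prevent this. Suppose that the samples are independent, that the losses are locally Lipschitz with the chain rule and Sard properties enjoyed by ReLU networks, and that they do not all coincide at a non-critical point. Then, for any maximal learning rate, almost every bounded run has only critical limit points, provided that
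$$\sum_k e^{-cN_k}<\infty\ \text{ for all }c>0\qquad\text{and}\qquad \sum_k N_k^{-1/2}=\infty .$$
Both conditions are necessary for this guarantee to hold on all such problems. With a monotone search, no schedule provides it. For coercive objectives, the run is bounded with probability close to one if the smallest mini-batch is large enough. We also prove a convergence rate for convex objectives with positive loss variance, along bounded runs whose stochastic subgradients stay away from zero.

## 1. Introduction

The training of a learning model is usually cast as the problem
$$\min_{x\in\mathbb R^d} f(x)\equiv \mathbb E_i[f_i(x)],\tag{1}$$
where $f_i$ is the loss on a random example $i$. In the finite-sum case, $i$ is uniform on $\{1,\dots,n\}$.

Franchini et al. [1] address (1) by a stochastic gradient descent (SGD) scheme whose mini-batch size $N_k$ follows an a priori schedule. The learning rate comes from the non-monotone line search of Grippo, Lampariello and Lucidi [2], applied to mini-batch losses. The scheme is intended for deep networks and is tested on a ResNet. Its analysis, however, assumes Lipschitz gradients and learning rates below $2/L$, where $L$ is the Lipschitz constant of $\nabla f$.

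A ReLU network has no such constant, and this is a real obstacle. Even for a convex function with a single kink, an Armijo search can shrink the steps so quickly that the iterates converge to a non-critical point [9]. In this paper we determine the schedules for which the scheme of [1] avoids this failure.

**Related works.** Stochastic line searches have mostly been analysed for smooth losses [1,3–6]; the recent method in [6] needs no knowledge of $L$. Armijo rules also work for upper-$C^2$ losses, both deterministic [7] and sampled [8]. These losses still obey a descent lemma, which rules out convex kinks such as that of $|x|$. Gradient sampling [10,11] handles such kinks, at the price of several gradients and a quadratic program per iteration.

For convex functions, Nesterov [12] showed that an explicit tolerance keeps a backtracking search from collapsing. The non-monotone subgradient methods in [13,14] also concern convex problems, and they bound the step by a prescribed sequence.

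For nonsmooth and non-convex losses, SGD is understood when its learning rates vanish or are small, because the iterates then follow a differential inclusion [15–19]. We borrow from this literature the use of a chain rule and of non-critical levels as barriers. To the best of our knowledge, no earlier result proves convergence to critical points on general ReLU networks for SGD with an Armijo search that starts from an arbitrary non-vanishing learning rate.

**Contributions.** Consider the growth conditions
$$\text{(G1)}\quad \sum_k e^{-cN_k}<\infty\ \text{ for every }c>0,\qquad\qquad \text{(G2)}\quad \sum_k N_k^{-1/2}=\infty .$$
For $N_k=\lceil (k+1)^\xi\rceil$ they mean $0<\xi\le2$. We use independent sampling and Assumptions A–D below: local Lipschitz bounds, a chain rule, a Sard property, and positive variance of the losses at non-critical points.

- Under (G1) and (G2), almost every bounded run of the non-monotone scheme has only critical limit points, whatever the line search parameters (Theorem 2.2).
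- This guarantee holds for all finite-sum problems satisfying A–D **if and only if** the search is non-monotone and (G1) and (G2) hold (Theorem 3.2).
- For coercive objectives, boundedness holds with high probability under (G1) if the smallest mini-batch is large. With a constant size $N$, a fixed neighbourhood of the critical set is reached with high probability in $\mathcal O(\sqrt N)$ iterations (Theorem 2.3), and this order is sharp.
- For convex objectives with a minimizer and positive loss variance everywhere, the choice $N_k=k+1$ gives the rate $\mathcal O(\sqrt{\log k/k})$ on bounded runs whose stochastic subgradients stay away from zero (Theorem 2.4).

The mechanism is the following. The reference value of the search contains a loss computed on the previous mini-batch. Its sampling error acts as a random tolerance of order $N_k^{-1/2}$, and (G2) says that these tolerances suffice to keep the iterates moving. Reducing the variance too quickly is therefore harmful.

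The tolerances are not summable, so the usual descent argument fails. The learning rates need not vanish, so the usual differential inclusion argument fails too. Our main tool, Lemma 2.3, combines the two by separating short and long steps at a suitably chosen scale.

**Notations.** $\mathcal F_k$ is the $\sigma$-algebra generated by the mini-batches $\mathcal N_0,\dots,\mathcal N_{k-1}$, and $\mathbb E_k$, $\mathbb P_k$ are conditional on $\mathcal F_k$. Balls are closed. The letters $c,C$ denote positive constants which may change from line to line and never depend on the iteration.

**Outline of the paper.** Section 2 contains the algorithm and the convergence results. Section 3 proves that the growth conditions are necessary. Section 4 applies the theory to neural networks, and Section 5 concludes.

## 2. The general algorithm and its convergence analysis for nonsmooth losses

Let $g_i(x)$ be the vector used in place of $\nabla f_i(x)$, for instance the output of backpropagation. Both $f_i(x)$ and $g_i(x)$ are jointly measurable. From a given $x^{(0)}$ we iterate
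$$x^{(k+1)}=x^{(k)}-\alpha_k g^{(k)},\qquad g^{(k)}=\frac1{N_k}\sum_{i\in\mathcal N_k}g_i(x^{(k)}).\tag{2}$$
The sizes $N_k$ are deterministic, and $\mathcal N_k$ consists of $N_k$ independent copies of $i$, independent of $\mathcal F_k$. We write $f_{\mathcal N_k}=N_k^{-1}\sum_{i\in\mathcal N_k}f_i$.

---

**Algorithm 1** Line search for $\alpha_k$

Fix $0<\alpha_{min}\le\alpha_{max}$, an integer $M\ge0$ and $\beta,\gamma\in(0,1)$.

STEP 1. Choose an $\mathcal F_k$-measurable trial value $\bar\alpha_k\in[\alpha_{min},\alpha_{max}]$.

STEP 2. Set $R_k=\max_{0\le j\le\min\{k,M\}}f_{\mathcal N_{k-j}}(x^{(k-j)})$.

STEP 3. Let $\alpha_k$ be the largest $\alpha\in\{\bar\alpha_k,\beta\bar\alpha_k,\beta^2\bar\alpha_k,\dots\}$ such that
$$f_{\mathcal N_k}(x^{(k)}-\alpha g^{(k)})\le R_k-\gamma\alpha\|g^{(k)}\|^2.\tag{3}$$
If there is none, set $\alpha_k=0$.

---

The search is monotone for $M=0$ and non-monotone for $M\ge1$. The choice $\bar\alpha_k=\alpha_{max}$ gives [1, Algorithm 1], and the warm start of [1, Algorithm 2] is also allowed. Note that (3) holds with $\alpha=\alpha_k$ even when $\alpha_k=0$.

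**Assumptions**

(A) For every ball there is a constant $G$ such that, on that ball and for all $i$, the function $f_i$ is $G$-Lipschitz, $|f_i|\le G$ and $\|g_i\|\le G$.

(B) There is a locally bounded set-valued map $D$, with closed graph and nonempty convex values, such that $\bar g(x):=\mathbb E_i[g_i(x)]\in D(x)$ for all $x$. Moreover, for every Lipschitz curve $z$ and almost every $t$,
$$(f\circ z)'(t)=\langle v,\dot z(t)\rangle\qquad\text{for all }v\in D(z(t)).\tag{4}$$

(C) The critical set $S=\{x:0\in D(x)\}$ is such that $f(S)$ has empty interior.

(D) The variance $\sigma^2(x)=\mathbb E_i[(f_i(x)-f(x))^2]$ is positive for $x\notin S$.

Assumption B says that $D$ is a conservative field for $f$ [17]. We check A–C for ReLU networks in Section 4. Assumption D can always be enforced by adding an independent random sign to each sampled loss, which changes neither $f$ nor the $g_i$.

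We set
$$F_k=f(x^{(k)}),\qquad W_k=\max_{0\le j\le\min\{k,M\}}F_{k-j},\qquad s_k=\alpha_k\|g^{(k)}\|,\qquad T_{p,q}=\sum_{k=p}^{q-1}\alpha_k .$$
Given a ball $X$, we take $G\ge1$ as in A for a larger ball containing all trial points generated from $X$.

The first part of the analysis is deterministic. Consider any sequence $x^{(k+1)}=x^{(k)}-\alpha_kg^{(k)}$, not necessarily produced by Algorithm 1. We say that its iterations $p,\dots,q$ form an **$\eta$-path** in $X$, of duration $T_{p,q}$, if $x^{(k)}\in X$ for $\max\{0,p-M\}\le k\le q$ and, for $p\le k<q$,
$$\begin{gathered}0\le\alpha_k\le\alpha_{max},\qquad \|g^{(k)}\|\le G,\qquad \operatorname{dist}(g^{(k)},D(x^{(k)}))\le\eta,\\ F_{k+1}\le W_k-\gamma\alpha_k\|g^{(k)}\|^2+\eta .\end{gathered}\tag{5}$$
On such a path $W_{k+1}\le W_k+\eta$. The first lemma links this notion to the algorithm.

**Lemma 2.1.** *Assume A and B, fix a ball $X$, and let*
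$$\delta_k=\sup_X|f_{\mathcal N_k}-f|+\mathbf 1_{\{x^{(k)}\in X\}}\|g^{(k)}-\bar g(x^{(k)})\|.$$
*Then $\mathbb P(\delta_k>t)\le Ct^{-d}e^{-cN_kt^2}$ for $0<t\le1$. Moreover, with $p_0=\max\{0,p-M\}$, the iterations $p,\dots,q$ form an $\eta$-path whenever $x^{(p_0)},\dots,x^{(q)}\in X$ and $\delta_{p_0},\dots,\delta_{q-1}\le\eta/2$.*

**Proof.** The function $f_{\mathcal N_k}-f$ is $2G$-Lipschitz on $X$. Apply Hoeffding's inequality at level $t/4$ to its values on a $t/(8G)$-net of $X$ with at most $Ct^{-d}$ points. Apply it also, conditionally on $\mathcal F_k$ and at level $t/(2\sqrt d)$, to each coordinate of $g^{(k)}$. A union bound gives the first claim.

For the second, (3) implies
$$F_{k+1}\le W_k-\gamma\alpha_k\|g^{(k)}\|^2+2\max_{0\le j\le\min\{k,M\}}\ \sup_X|f_{\mathcal N_{k-j}}-f|\tag{6}$$
when the iterates involved lie in $X$. The other conditions in (5) follow from A and B. □

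Given a path and a threshold $\theta>0$, call step $k$ *long* if $s_k>\theta$ and *short* otherwise. Let $\nu(\theta)$ be the number of long steps. The short steps form at most $\nu(\theta)+1$ maximal blocks $[a,b)$ of consecutive indices.

**Lemma 2.2.** *On an $\eta$-path, for every $\theta\ge\eta$ and with $C_0=MG+M+1$,*
$$W_q-W_p\le\sum_{\text{blocks }[a,b)}(F_b-F_a)+C_0(\nu(\theta)+1)\theta .\tag{7}$$
*Moreover, every interval $[\theta_1,\theta_2]$ with $0<\theta_1<\theta_2$ contains a $\theta$ such that*
$$\theta\,\nu(\theta)+\frac1\theta\sum_{k\text{ short}}s_k^2\le\frac{2G\,T_{p,q}}{\log(\theta_2/\theta_1)}.\tag{8}$$

**Proof.** A long step increases $W$ by at most $\eta\le\theta$. For a block with $b-a\ge M$ we have $W_b\le F_b+MG\theta$ and $W_a\ge F_a$. For a block with $b-a<M$ we have $W_b-W_a\le M\theta$ and $F_b-F_a\ge-MG\theta$. In both cases $W_b-W_a\le F_b-F_a+M(G+1)\theta$. Summing gives (7).

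The left side of (8) equals $\Phi(\theta)=\sum_k\min\{\theta,s_k^2/\theta\}$, and
$$\int_0^\infty\Phi(\theta)\,\frac{d\theta}\theta=2\sum_ks_k\le2G\,T_{p,q}.$$
Hence a minimizer of $\Phi$ on $[\theta_1,\theta_2]$ satisfies (8). □

The next lemma is the core of the analysis. Its value of $\eta$ does not depend on the number of iterations in the path, although every iteration is allowed an error $\eta$.

**Lemma 2.3.** *Assume A and B, fix a ball $X$ and let $T_0=1+(M+1)\alpha_{max}$.*

(i) *For all $T,\tau>0$ there is $\eta>0$ such that $W_q\le W_p+\tau$ on every $\eta$-path of duration at most $T$.*

(ii) *For every $\rho>0$ there are $\kappa,\eta>0$ with the following property. Every $\eta$-path of duration at least $T_0$ with $\operatorname{dist}(x^{(p)},S)\ge\rho$ has an index $r\in(p,q]$ such that $T_{p,r}\le T_0$ and $W_r\le W_p-\kappa$.*

**Proof.** We first prove an estimate used in both parts. Take a sequence of $\eta_m$-paths of duration at most $T$, with $0<\eta_m\to0$. Let $z_m:[0,T]\to X$ interpolate the $m$th path: it has velocity $-g^{(k)}$ for a time $\alpha_k$, and it is constant after the last step. These curves are $G$-Lipschitz. After passing to a subsequence they converge uniformly to a curve $z$.

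Put $\epsilon_m=\eta_m+\|z_m-z\|_\infty$. Let $v(t)$ be the element of least norm of $D(z(t))$, which is a bounded measurable function of $t$.

Suppose that thresholds $\theta_m\ge\epsilon_m$ satisfy $(\nu_m+1)\theta_m\to0$, where $\nu_m$ counts the long steps of the $m$th path. Let $A_m\subset[0,T]$ be the set of times spent in short steps. We claim that
$$W_q-W_p\le-\int_{A_m}\|v(t)\|^2dt+o(1).\tag{9}$$

The set $A_m$ is a union of at most $\nu_m+1$ intervals, one for each block. Replacing $z_m$ by $z$ at their endpoints changes the sum in (7) by at most $2G(\nu_m+1)\epsilon_m=o(1)$. So (7) and (4) give
$$W_q-W_p\le\int_{A_m}\langle v,\dot z\rangle\,dt+o(1).$$

For every interval $I$,
$$\Big\|\int_{A_m\cap I}(\dot z_m-\dot z)\,dt\Big\|\le2(\nu_m+1)\epsilon_m\to0 .$$
The functions $\mathbf 1_{A_m}(\dot z_m-\dot z)$ are bounded by $2G$, and $v$ can be approximated in $L^1$ by step functions. Therefore
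$$\int_{A_m}\langle v,\dot z\rangle\,dt=\int_{A_m}\langle v,\dot z_m\rangle\,dt+o(1).$$

For almost every $t\in A_m$, the vector $-\dot z_m(t)$ is within $\eta_m$ of $D(y)$ for some $y$ with $\|y-z(t)\|\le2\theta_m$. Since $D$ is locally bounded and has closed graph,
$$\mathbf 1_{A_m}(t)\operatorname{dist}\big(-\dot z_m(t),D(z(t))\big)\to0\qquad\text{for almost every }t.$$
By convexity, $\langle v(t),w\rangle\ge\|v(t)\|^2$ for all $w\in D(z(t))$. Hence the positive part of $\mathbf 1_{A_m}(\langle v,\dot z_m\rangle+\|v\|^2)$ tends to zero almost everywhere. Dominated convergence proves (9).

We now prove (i). If it fails, there are paths as above with $W_q-W_p>\tau$. By (8) we can choose $\theta_m\in[\epsilon_m,\sqrt{\epsilon_m}]$ with $\theta_m\nu_m\le4GT/\log(1/\epsilon_m)\to0$. Then (9) gives a contradiction.

We turn to (ii). Let $q'$ be the first index with $T_{p,q'}\ge1$, and let $r=q'+M$. Since $\alpha_k\le\alpha_{max}$, we have $r\le q$ and $T_{p,r}\le T_0$. If (ii) fails, there is a sequence of such paths with $\eta_m\to0$ and $W_r\ge W_p-o(1)$. Applying (i) from $p$ to $k$ and from $k$ to $r$, we obtain $W_k=W_p+o(1)$ uniformly for $p\le k\le r$.

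We next use the backward induction of [2]. By (5),
$$\gamma s_j^2/\alpha_{max}\le W_j-F_{j+1}+\eta_m .$$
Thus, for $p\le j<r$, the relation $F_{j+1}=W_p+o(1)$ implies $s_j=o(1)$, and hence $F_j=W_p+o(1)$. For $p\le k<q'$, one of $F_{k+1},\dots,F_{k+M+1}$ equals $W_{k+M+1}=W_p+o(1)$. At most $M+1$ backward steps then give $s_k=o(1)$, uniformly in $k$.

Apply (9) to the iterations $p,\dots,q'$ with $\theta_m=\epsilon_m+\max_{p\le k<q'}s_k$. There are no long steps, so $A_m\supset[0,1)$, and we get $\int_0^1\|v\|^2dt=0$. Thus $z(t)\in S$ for almost every $t\le1$, which contradicts $\operatorname{dist}(z(0),S)\ge\rho$. □

As a consequence, intervals of non-critical values cannot be crossed upwards.

**Lemma 2.4.** *Assume A and B. Let $\ell_1<\ell_2$ be such that $[\ell_1,\ell_2]$ does not meet $f(S\cap X)$. For $\eta$ small enough, no $\eta$-path in $X$ has $W_p<\ell_1$ and $W_q>\ell_2$.*

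**Proof.** The compact set $\{x\in X:\ell_1\le f(x)\le\ell_2\}$ is at distance at least some $\rho>0$ from $S$. Put $\tau=(\ell_2-\ell_1)/2$. Choose $\eta\le\min\{\tau,\kappa\}$ so that both parts of Lemma 2.3 hold, with $T=T_0$.

Suppose that such a path exists, and let $p'$ be the last index in $(p,q]$ with $W_{p'-1}<\ell_1$. Then $W_k\ge\ell_1$ for $p'\le k\le q$. Since $W$ increases at $p'$, we have $F_{p'}=W_{p'}\in[\ell_1,\ell_1+\eta)$, and so $\operatorname{dist}(x^{(p')},S)\ge\rho$.

If $T_{p',q}\le T_0$, Lemma 2.3(i) gives $W_q<\ell_1+\eta+\tau\le\ell_2$. Otherwise Lemma 2.3(ii) gives $W_r<\ell_1+\eta-\kappa\le\ell_1$ for some $r\in(p',q]$. Both conclusions are impossible. □

We can now show that, for a bounded sequence with vanishing errors, summable learning rates are the only possible cause of failure.

**Theorem 2.1.** *Assume A, B and C. Consider a sequence in a ball $X$ such that, for every $\eta>0$, the iterations $p,\dots,q$ form an $\eta$-path for all large $p$ and all $q\ge p$. If $\sum_k\alpha_k=\infty$, then $f(x^{(k)})$ converges and every limit point of $\{x^{(k)}\}$ belongs to $S$.*

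**Proof.** The set $f(S\cap X)$ is compact and has empty interior. If $\liminf W_k<\limsup W_k$, some interval $[\ell_1,\ell_2]$ strictly between these values avoids it. This interval is crossed upwards infinitely often, contrary to Lemma 2.4. So $W_k$ converges.

The backward induction in the proof of Lemma 2.3 now gives $s_k\to0$, and hence $W_k-F_k\to0$. Finally, suppose that $\operatorname{dist}(x^{(p)},S)\ge\rho>0$ for infinitely many $p$. Since $\sum_k\alpha_k=\infty$, Lemma 2.3(ii) produces decreases of $W$ by $\kappa$ at arbitrarily late iterations. This contradicts the convergence of $W_k$. □

It remains to bound $\sum_k\alpha_k$ from below. This is where the stored mini-batch losses matter.

**Lemma 2.5.** *Assume A and $M\ge1$, and let $Y$ be a compact set on which $\sigma>0$. There is $c>0$, independent of the schedule, such that for all $p<q$*
$$\mathbb P\Big(x^{(p)},\dots,x^{(q)}\in Y\ \text{ and }\ \sum_{k=p}^q\alpha_k\le c\Lambda\Big)\le e^{-c\sqrt{N_*}\,\Lambda},$$
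*where $\Lambda=\sum_{k=p+1}^qN_k^{-1/2}$ and $N_*=\min_{p<k\le q}N_k$.*

**Proof.** Take a ball $X\supset Y$ and set
$$\zeta_k=f_{\mathcal N_k}(x^{(k)})-F_k,\qquad \Delta_k=R_k-f_{\mathcal N_k}(x^{(k)})\ge0 .$$
Suppose that $x^{(k-1)},x^{(k)}\in Y$. By A, every trial value $\alpha\le\Delta_k/(2G^2)$ passes (3). Hence $\alpha_k\ge\min\{\alpha_{min},\beta\Delta_k/(2G^2)\}$. Since $M\ge1$,
$$\Delta_k\ge\zeta_{k-1}-\zeta_k+F_{k-1}-F_k\ge\zeta_{k-1}-\zeta_k-G^2\alpha_{k-1}.$$
It follows that
$$\alpha_{k-1}+\alpha_k\ge\min\Big\{\alpha_{min},\ \frac{\beta(\zeta_{k-1}-\zeta_k)}{2G^2}\Big\}.\tag{10}$$

The function $\sigma$ is continuous, so $\sigma\ge\sigma_0>0$ on $Y$. On $\{x^{(k)}\in Y\}$, either of the variables $Z=\pm\sqrt{N_k}\,\zeta_k$ satisfies
$$\mathbb E_k[Z]=0,\qquad\sigma_0^2\le\mathbb E_k[Z^2]\le G^2,\qquad\mathbb E_k[Z^4]\le48G^4 .$$
By Hölder's inequality,
$$\mathbb E_k[Z_+]=\tfrac12\mathbb E_k|Z|\ge\frac{\mathbb E_k[Z^2]^{3/2}}{2\,\mathbb E_k[Z^4]^{1/2}}\ge\frac{\sigma_0^3}{14G^2}=:2c_1 .$$
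By the Cauchy–Schwarz inequality, $\mathbb E_k[Z_+]\le c_1+G\,\mathbb P_k(Z\ge c_1)^{1/2}$. Thus $\mathbb P_k(Z\ge c_1)\ge\pi_0:=c_1^2/G^2$.

Consider the events
$$E_k=\{x^{(k-1)}\notin Y\text{ or }\zeta_{k-1}\ge0\}\cap\{x^{(k)}\notin Y\text{ or }\zeta_k\le-c_1N_k^{-1/2}\}.$$
They satisfy $E_k\in\mathcal F_{k+1}$ and $\mathbb P_{k-1}(E_k)\ge\pi_0^2$. If $E_k$ occurs and both iterates are in $Y$, then (10) gives $\alpha_{k-1}+\alpha_k\ge c_2N_k^{-1/2}$, where $c_2=\min\{1,\alpha_{min},\beta c_1/(2G^2)\}$.

Let $J$ be the set of even or of odd indices in $(p,q]$, chosen so that $\sum_{k\in J}N_k^{-1/2}\ge\Lambda/2$. Put $w_k=\sqrt{N_*/N_k}\le1$. Successive conditioning and the inequality $1-e^{-w}\ge w/2$ on $[0,1]$ yield
$$\mathbb E\Big[\exp\Big(-\sum_{k\in J}w_k\mathbf 1_{E_k}\Big)\Big]\le\exp\big(-\pi_0^2\sqrt{N_*}\,\Lambda/4\big).$$
By Markov's inequality, $\sum_{k\in J}N_k^{-1/2}\mathbf 1_{E_k}>\pi_0^2\Lambda/8$ outside an event of probability at most $\exp(-\pi_0^2\sqrt{N_*}\Lambda/8)$. The pairs $\{k-1,k\}$, $k\in J$, are disjoint, so $c=c_2\pi_0^2/8$ works. □

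The main convergence result follows.

**Theorem 2.2.** *Assume A, B, C, $M\ge1$, (G1) and (G2). Almost surely on the event that $\{x^{(k)}\}$ is bounded, $f(x^{(k)})$ converges and at least one of the following holds:*

(i) *every limit point of $\{x^{(k)}\}$ belongs to $S$;*

(ii) *$\{x^{(k)}\}$ converges to a point at which $\sigma=0$.*

*If D also holds, then (i) holds almost surely on that event.*

**Proof.** It suffices to work on the event that all iterates lie in a given ball $X$ centred at the origin with integer radius. By Lemma 2.1, (G1) and the Borel–Cantelli lemma, $\delta_k\to0$ almost surely. If $\sum_k\alpha_k=\infty$, Theorem 2.1 applies.

If $\sum_k\alpha_k<\infty$, the iterates converge to some $\bar x$. If $\sigma(\bar x)>0$, they lie in one of the compact sets $Y_j=\{x\in X:\sigma(x)\ge1/j\}$ from some index $p$ on. For each $j$ and $p$, let $q\to\infty$ in Lemma 2.5. By (G2), the event that the iterates stay in $Y_j$ from $p$ on and have summable learning rates is null. Hence $\sigma(\bar x)=0$ almost surely. Under D this forces $\bar x\in S$. □

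For coercive objectives we can also control boundedness and treat a mini-batch size that does not grow.

**Theorem 2.3.** *Assume A–D and $M\ge1$, and let $f$ be coercive. Fix $x^{(0)}$ and $\rho>0$. There are $C,c>0$, independent of the schedule, such that:*

(i) *the iterates are bounded with probability at least $1-C\sum_ke^{-cN_k}$;*

(ii) *if $N_k\equiv N$, then with probability at least $1-Ce^{-c\sqrt N}$ there is $k\le C\sqrt N$ with $\operatorname{dist}(x^{(k)},S)<\rho$.*

**Proof.** By C and coercivity, there is a nondegenerate interval $[\ell_1,\ell_2]\subset(F_0,F_0+1)$ disjoint from $f(S)$. Let $X$ be a ball containing $\{f\le\ell_2\}$ and all trial points generated from that set. Choose $\eta\le1$ as in Lemmas 2.3(ii) and 2.4, and let
$$\Omega_K=\{\delta_k\le\eta/2\text{ for all }k\le K\}.$$
Lemma 2.1 gives $\mathbb P(\Omega_K)\ge1-C\sum_{k\le K}e^{-cN_k}$.

On $\Omega_K$, suppose that $q\le K+1$ is the first index with $W_q>\ell_2$. Then the iterations $0,\dots,q$ form an $\eta$-path in $X$, contrary to Lemma 2.4. So no such index exists, and the iterations $0,\dots,K+1$ form an $\eta$-path in $X$. Letting $K\to\infty$ proves (i).

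For (ii), let $Y=\{x\in X:\operatorname{dist}(x,S)\ge\rho\}$. If $\Omega_K$ occurs and $x^{(0)},\dots,x^{(K)}\in Y$, repeated use of Lemma 2.3(ii) gives
$$T_{0,K+1}\le T_1:=T_0\big(1+(F_0-\min f)/\kappa\big).$$
By D, Lemma 2.5 applies to $Y$ with some constant $c'$. For $K=\lceil T_1\sqrt N/c'\rceil$ it bounds the probability of this event by $e^{-c'K}$. The total failure probability is at most $e^{-c'K}+C(K+1)e^{-cN}$, which proves (ii). □

Suppose that a schedule satisfying (G1) and (G2) is replaced by $\max\{N_k,\bar N\}$. Both conditions are preserved, and the bound in (i) tends to one as $\bar N\to\infty$. For coercive problems satisfying A–D, the iterates thus approach $S$ with probability arbitrarily close to one, without any boundedness hypothesis.

The last part of this section concerns runs along which $\|g^{(k)}\|$ stays away from zero, as can happen near a minimizer lying on a kink. We need a quantitative form of the backward induction.

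**Lemma 2.6.** *Let $x^{(k)},\dots,x^{(k+M+1)}\in X$. For $k\le j\le k+M$, suppose that $0<\mu\le\|g^{(j)}\|\le G$ and $F_{j+1}\le W_j-\gamma\alpha_j\|g^{(j)}\|^2+\eta_j$, with $\eta_j\ge0$. Then*
$$W_{k+M+1}\le W_k-c_\mu\alpha_k+\sum_{j=k}^{k+M}\eta_j,$$
*where $c_\mu=\gamma\mu^2\omega^M/2$ and $\omega=\gamma\mu^2/(2\gamma\mu^2+2G^2)$.*

**Proof.** Put $\bar W=W_k+\sum_{j=k}^{k+M}\eta_j$. For $k\le j\le k+M$ we have both $F_{j+1}\le\bar W-\gamma\mu^2\alpha_j$ and $F_{j+1}\le F_j+G^2\alpha_j$. Combining them with weights $1-\omega$ and $\omega$ gives
$$\bar W-F_{j+1}\ge\omega(\bar W-F_j)+\gamma\mu^2\alpha_j/2 .$$
Since $F_k\le\bar W$, each of $F_{k+1},\dots,F_{k+M+1}$ is at most $\bar W-c_\mu\alpha_k$. □

**Theorem 2.4.** *Assume A and $M\ge1$. Let $f$ be convex with a minimizer $x^*$, and suppose that $\bar g(x)\in\partial f(x)$ and $\sigma(x)>0$ for all $x$. Let $N_k=\lceil(k+1)^\xi\rceil$ with $0<\xi<2$. Almost surely on the event that the iterates are bounded and $\liminf_k\|g^{(k)}\|>0$, the average*
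$$\bar x^{(K)}=\frac1{T_{K,2K}}\sum_{k=K}^{2K-1}\alpha_kx^{(k)}$$
*is defined for large $K$ and satisfies*
$$f(\bar x^{(K)})-f(x^*)=\mathcal O\big(K^{\xi/2-1}+K^{-\xi/2}\sqrt{\log K}\big).$$
*The implied constant may depend on the run.*

**Proof.** Assumption B holds with $D=\partial f$ [17, Proposition 2 and Corollary 2]. Fix a ball $X\ni x^*$ and $\mu>0$, and put $H_k=W_k-f(x^*)$. We show that, for small $\eta>0$, every $\eta$-path in $X$ of duration $T$ with $\|g^{(k)}\|\ge\mu$ satisfies
$$\sum_k\alpha_kH_k\le C(1+\eta T).\tag{11}$$
Sums run over the steps of the path, on which $0\le H_k\le2G$.

*Step 1: slow increase of $W$.* As in [20], we use the Moreau envelope
$$V(x)=\min_{y\in X}\{f(y)+\|y-x\|^2/(2\theta)\}.$$
On $X$ it satisfies $f-\theta G^2/2\le V\le f$. The minimizer $y$ for $x=x^{(k)}$ has $f(y)\le F_k$ and $\|y-x^{(k)}\|\le2G\theta$. By convexity, $\langle g^{(k)},y-x^{(k)}\rangle\le2G\theta\eta$. Using the same $y$ at $x^{(k+1)}$, we obtain
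$$V(x^{(k+1)})\le V(x^{(k)})+2G\eta\alpha_k+s_k^2/(2\theta).$$
Sum this over each block of short steps and insert the result in (7). With $C_1=C_0+G^2$ and $\theta\in[\eta,\Gamma\eta]$ chosen by (8), we get
$$W_q-W_p\le C_1\Gamma\eta+\Big(\frac{2C_1G}{\log\Gamma}+2G\eta\Big)T_{p,q}.$$
Given $\tau>0$, take $\Gamma=e^{4C_1G/\tau}$, $C_\tau=C_1\Gamma$ and $\eta\le\tau/(4G)$. The estimate applies to every subpath, so
$$W_b-W_a\le\tau T_{a,b}+C_\tau\eta\qquad(p\le a\le b\le q).\tag{12}$$

*Step 2: a bound on $\sum_k\alpha_k^2$.* For $h>0$ let $H_k^h=\max\{H_k,h\}$. Then
$$H_b^h-H_a^h\le\tau\sum_{a\le k<b,\ H_k>h}\alpha_k+(C_\tau+1)\eta .\tag{13}$$
This is trivial if $H_b\le h$. Otherwise, apply (12) from the smallest $a'\ge a$ such that $H_k>h$ for $a'\le k\le b$, and note that $H_{a'}\le H_a^h+\eta$.

Let $h\ge h_0:=(C_\tau+M+2)\eta$. Let $J$ be the set of indices $k\in[p,q-M)$ in a fixed residue class modulo $M+1$ such that $c_\mu\alpha_k\ge4h$. For $k\in J$, Lemma 2.6 gives
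$$H^h_{k+M+1}\le H^h_k-c_\mu\alpha_k+(M+1)\eta+h .$$
Chain these inequalities, using (13) on the gap that precedes each $k\in J$. The additive errors attached to $k$ total $h_0+h\le c_\mu\alpha_k/2$. Therefore
$$\frac{c_\mu}2\sum_{k\in J}\alpha_k\le2G+\tau\sum_{H_k>h}\alpha_k .$$
Adding over the residue classes and including the last $M$ steps gives
$$\sum_{c_\mu\alpha_k\ge4h}\alpha_k\le C_2\Big(1+\tau\sum_{H_k>h}\alpha_k\Big)\qquad(h\ge h_0).$$
The left side is at most $T$ for $h<h_0$, and it vanishes for $h>c_\mu\alpha_{max}/4$. Integration in $h$ yields
$$\sum_k\alpha_k^2\le C_3\Big(1+h_0T+\tau\sum_k\alpha_kH_k\Big),\tag{14}$$
where $C_2$ and $C_3$ do not depend on $\tau$.

*Step 3: conclusion.* Convexity gives
$$\|x^{(k+1)}-x^*\|^2\le\|x^{(k)}-x^*\|^2-2\alpha_k(F_k-f(x^*))+2\eta\alpha_k\operatorname{diam}X+G^2\alpha_k^2 .$$
Also, $W_k-F_k\le G^2\sum_{j=1}^M\alpha_{k-j}$ for $k\ge p+M$, and $W_k-F_k\le2G$ for the first $M$ indices. Summing, we obtain
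$$\sum_k\alpha_kH_k\le C_4\Big(1+\eta T+\sum_k\alpha_k^2\Big),$$
with $C_4$ independent of $\tau$. The choice $\tau=1/(2C_3C_4)$ and (14) prove (11).

By Lemma 2.1 and the Borel–Cantelli lemma, $\delta_k=\mathcal O(\sqrt{\log k/N_k})$ almost surely. In the same way, Lemma 2.5 with $Y=X$ gives $T_{K,2K}\ge cK^{1-\xi/2}$ for large $K$, almost surely on the event that the iterates stay in $X$. Apply (11) to the iterations $K,\dots,2K$, divide by $T_{K,2K}$ and use Jensen's inequality. Countably many choices of $X$ and $\mu$ cover the event in the statement. □

## 3. Necessity of the growth conditions

We first show that, when the random tolerance is too small or absent, the learning rates are summable unless small gradients occur.

**Theorem 3.1.** *Consider a finite sum satisfying A. Suppose that one of the following holds:*

(a) *$\sum_kN_k^{-1/2}<\infty$;*

(b) *$M=0$ and (G1) holds;*

(c) *the full training set is used in place of every mini-batch.*

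*Then $\sum_k\alpha_k<\infty$ almost surely on the event that the iterates are bounded and $\liminf_k\|g^{(k)}\|>0$.*

**Proof.** We may work on the event that all iterates lie in a ball $X$ and $\|g^{(k)}\|\ge\mu>0$ for $k\ge k_0$. Let $w_{k,i}$ be the relative frequency of $i$ in $\mathcal N_k$, and let $e_k=\sum_i|w_{k,i}-1/n|$. Then $\mathbb E[e_k]\le\sqrt{n/N_k}$. On $X$, the function $f_{\mathcal N_k}-f$ is bounded by $Ge_k$ and is $Ge_k$-Lipschitz.

By (6), Lemma 2.6 applies with $\eta_k=2G\max_{0\le j\le\min\{k,M\}}e_{k-j}$. Summing its conclusion gives
$$c_\mu\sum_{k=k_0}^K\alpha_k\le(M+1)\Big(2G+\sum_{j=0}^{K+M}\eta_j\Big).\tag{15}$$
In case (a), $\sum_j\eta_j$ has finite expectation. In case (c) it is zero.

In case (b), the test (3) compares two values of the same function, so
$$F_{k+1}-F_k\le-(\gamma\mu^2-G^2e_k)\alpha_k\qquad(k\ge k_0).$$
Hoeffding's inequality and (G1) give $e_k\to0$ almost surely. The claim follows because $F_k$ is bounded. □

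We can now characterize the admissible schedules.

**Theorem 3.2.** *Fix the parameters of Algorithm 1, the rule for the trial values and the schedule $\{N_k\}$. The following are equivalent.*

(i) *For every finite-sum problem satisfying A–D and every $x^{(0)}$, almost every bounded run has all its limit points in $S$.*

(ii) *$M\ge1$, and (G1) and (G2) hold.*

*If (ii) fails, there is such a problem, with strongly convex losses and $d\le2$, and a starting point from which the iterates are bounded and almost surely do not converge to the unique critical point.*

**Proof.** Theorem 2.2 shows that (ii) implies (i). Suppose that (ii) fails, and put $\lambda=1/(2\alpha_{max})$.

**Case 1: (G1) holds.** Then $M=0$ or (G2) fails. On $\mathbb R^2$ let
$$f(x)=|x_1|+\frac\lambda2\|x\|^2,\qquad f_1=f+1,\qquad f_2=f-1,\tag{16}$$
and $g_1(x)=g_2(x)=(\operatorname{sgn}x_1,0)+\lambda x$, with $\operatorname{sgn}0=1$. Assumptions A–D hold with $D=\partial f$ and $S=\{0\}$.

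Each $x^{(k+1)}$ is a convex combination of $x^{(k)}$ and one of the points $(\pm1/\lambda,0)$, so the iterates are bounded. Since $\|g^{(k)}\|\ge1$, Theorem 3.1 gives $\sum_k\alpha_k<\infty$ almost surely. Hence
$$x_2^{(k)}=x_2^{(0)}\prod_{j<k}(1-\lambda\alpha_j)$$
has a nonzero limit whenever $x_2^{(0)}\ne0$.

**Case 2: $\sum_ke^{-cN_k}=\infty$ for some $c>0$.** Choose $n\ge3$ with $1-1/n\ge e^{-c}$. On $\mathbb R$ let
$$f_i(x)=\frac\lambda2x^2+b_ix+i,\qquad b_1=\dots=b_{n-1}=1,\qquad b_n=1-n,$$
and $g_i=f_i'$. Again A–D hold with $S=\{0\}$, and the iterates are bounded by the same argument.

Every trial value $\alpha\le2(1-\gamma)/\lambda$ passes (3), so $\inf_k\alpha_k>0$. By the second Borel–Cantelli lemma, almost surely infinitely many mini-batches miss the index $n$. At these iterations $s_k=\alpha_k|\lambda x^{(k)}+1|$, which is incompatible with $x^{(k)}\to0$. □

The stochastic gradients in (16) are exact. On this problem, with $M\ge1$, (G1) and $x_2^{(0)}\neq0$, convergence to the minimizer has probability one if (G2) holds and probability zero otherwise. Only the noise in the loss values separates the two cases.

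The same example shows that the order $\sqrt N$ in Theorem 2.3(ii) is sharp. For $N_k\equiv N$, inequality (15) gives $\mathbb E[\sum_{k\le\sqrt N}\alpha_k]\le C$. On the other hand, $|x_2^{(k)}|\ge|x_2^{(0)}|e^{-2\lambda T_{0,k}}$. By Markov's inequality, for a small $\rho$ independent of $N$, with probability at least $1/2$ no iterate with $k\le\sqrt N$ is within $\rho$ of the minimizer.

## 4. A specific application: ReLU networks and the Deep-LISA method

### Training of nonsmooth networks

Call (1) a *network problem* if it is a finite sum in which each $f_i$ is a finite composition of locally Lipschitz operations definable in one o-minimal structure. The vector $g_i$ is computed by backpropagation, with a measurable selection of the Clarke subdifferential of each operation. This covers ReLU activations, convolutions, max-pooling, skip connections, the cross-entropy loss and weight decay.

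We use the following facts from [17, Sections 2–6].

- The set $D_i(x)$ of all possible outputs of backpropagation is a definable conservative field for $f_i$. In particular, it is locally bounded, has closed graph and satisfies the chain rule.
- Sums and convex hulls of conservative fields are conservative. A conservative field equals the gradient almost everywhere, and its convex hull contains the Clarke subdifferential.
- The Clarke subdifferential $\partial^cf$ of a definable locally Lipschitz function is a definable conservative field.
- A definable function has finitely many critical values with respect to a definable conservative field.

**Corollary 4.1.** *Every network problem satisfies A, B and C with $D=\operatorname{conv}(n^{-1}\sum_iD_i)$.*

*Moreover, for each network problem and each $\beta$ there is a countable set $\mathcal E\subset(0,\infty)$ with the following property. If the trial values range in a fixed countable set disjoint from $\mathcal E$, then for Lebesgue-almost every $x^{(0)}$ every line search terminates, and Theorems 2.2 and 2.3 apply with $D=\partial^cf$ under their remaining hypotheses. The critical points in their conclusions are then Clarke critical.*

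**Proof.** The first statement follows from the listed facts. For the second we adapt the null-set argument of [18].

By definability, there is an open set $U$ of full measure on which every $f_i$ is $C^2$ and $D_i=\{\nabla f_i\}$. Let $h$ be one of the countably many possible mini-batch losses. Each point of $U$ belongs to at most $d$ of the sets
$$\{x\in U:\det(I-\alpha\nabla^2h(x))=0\},\qquad\alpha>0 .$$
Hence only countably many of these sets have positive measure. For every other $\alpha$, the map $x\mapsto x-\alpha\nabla h(x)$ is a local diffeomorphism at almost every point of $U$, so its preimages of null sets are null.

Let $\mathcal E$ be the set of $a>0$ such that some $a\beta^j$ is exceptional for some $h$. There are countably many finite sequences of possible steps. Thus the starting points from which one of them reaches $\mathbb R^d\setminus U$ form a null set.

From any other starting point the iterates stay in $U$. There the mini-batch losses are differentiable, so backtracking terminates, and $\bar g=\nabla f$. We may redefine all the $g_i$ outside $U$ as a measurable selection of $\partial^cf$ without changing the run. Assumptions A–C then hold with $D=\partial^cf$. □

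The failure seen in (16) also occurs for standard classifiers.

**Corollary 4.2.** *Consider a network problem with an affine output layer with biases, the softmax cross-entropy loss, and weight decay $\frac\lambda2\|x\|^2$ with $0<\lambda\alpha_{max}<1$. Suppose that the initial output biases have nonzero sum and that (a), (b) or (c) of Theorem 3.1 holds.*

*Then almost every bounded run either satisfies $\liminf_k\|g^{(k)}\|=0$ or converges to a non-critical point. In particular, if $\|\bar g\|$ is bounded away from zero near a critical point $\bar x$, then $\mathbb P(x^{(k)}\to\bar x)=0$.*

**Proof.** Let $\phi(x)$ be the sum of the coordinates of $x$ that correspond to the output biases. The derivatives of the cross-entropy with respect to the logits sum to zero. Hence $\phi(v)=\lambda\phi(x)$ for every $v\in D_i(x)$. Every critical point therefore has $\phi=0$, while
$$\phi(x^{(k)})=\phi(x^{(0)})\prod_{j<k}(1-\lambda\alpha_j).$$
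If the run is bounded and $\liminf_k\|g^{(k)}\|>0$, Theorem 3.1 gives $\sum_k\alpha_k<\infty$. The iterates then converge to a point with $\phi\ne0$.

For the last claim, note that (a) implies (G1). So in all three cases $g^{(k)}-\bar g(x^{(k)})\to0$ almost surely on bounded runs. Convergence to $\bar x$ would then imply $\liminf_k\|g^{(k)}\|>0$. □

### Selection of the mini-batch size

The Deep-LISA method of [1] takes $N_k$ of order $1/\varepsilon_k$, where $\varepsilon_k$ is a summable bound on the variance. Summability implies (G1), while (G2) reads $\sum_k\sqrt{\varepsilon_k}=\infty$. This is the negation of the hypothesis used for smooth convex problems in [1, Theorems 2.2 and 2.3].

A geometric sequence $\varepsilon_k$, if continued indefinitely, falls under Theorem 3.1(a). The choice $\varepsilon_k=(k+1)^{-\xi}$ with $1<\xi\le2$ is summable and satisfies (G2). Our results require no regularity of the schedule, so the size may be held constant over blocks of iterations.

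### Cost of the line search

One may stop backtracking and set $\alpha_k=0$ once the trial value falls below $\alpha_{min}/N_k$. Each iteration then uses $\mathcal O(1+\log N_k)$ evaluations of the mini-batch loss. Inequality (3) still holds, and the right side of (10) decreases by at most $\alpha_{min}/N_k$. For large $N_k$ this is less than $c_2N_k^{-1/2}/2$, so the proof of Theorem 2.2 remains valid.

## 5. Conclusions

For nonsmooth problems satisfying A–D, we characterized the mini-batch schedules that guarantee critical limit points on almost every bounded run of the line search scheme of [1]. The mini-batch must grow fast enough to exclude large sampling errors, and slowly enough that the small errors keep the search from stalling. No bound linking the maximal learning rate to the problem is needed, and the guarantee fails for the monotone search under every schedule.

The analysis assumes independent sampling. For a finite sum this means sampling with replacement, and (G1) eventually requires $N_k>n$; a mini-batch is then a random reweighting of the training set. The epoch-wise partition used by data loaders is not covered. The constants in Theorem 2.3 come from a compactness argument and are not explicit, and we do not prove convergence of the whole sequence of iterates. These questions remain open.

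## References

[1] G. Franchini, F. Porta, V. Ruggiero, I. Trombini, L. Zanni, A stochastic gradient method with variance control and variable learning rate for Deep Learning, J. Comput. Appl. Math. 451 (2024) 116083.

[2] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23 (1986) 707–716.

[3] S. Vaswani, A. Mishkin, I. Laradji, M. Schmidt, G. Gidel, S. Lacoste-Julien, Painless stochastic gradient: interpolation, line-search, and convergence rates, Adv. Neural Inf. Process. Syst. 32 (2019).

[4] C. Paquette, K. Scheinberg, A stochastic line search method with expected complexity analysis, SIAM J. Optim. 30 (2020) 349–376.

[5] L. Galli, H. Rauhut, M. Schmidt, Don't be so monotone: relaxing stochastic line search in over-parameterized models, Adv. Neural Inf. Process. Syst. 36 (2023).

[6] Q. Wang, U.V. Shanbhag, Y. Xie, A Stochastic LineseArch Method (SLAM) for minimizing expectation residuals, arXiv:2512.14979.

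[7] F.J. Aragón-Artacho, R. Campoy, P. Pérez-Aros, D. Torregrosa-Belén, Nonmonotone subgradient methods based on a local descent lemma, arXiv:2510.19341.

[8] F. Atenas, A. Jofré, P. Pérez-Aros, D. Torregrosa-Belén, A proximal subgradient method for nonconvex stochastic optimization under the Kurdyka–Łojasiewicz condition, arXiv:2608.05460.

[9] A. Asl, M.L. Overton, Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions, Optim. Methods Softw. 35 (2020) 223–242.

[10] J.V. Burke, A.S. Lewis, M.L. Overton, A robust gradient sampling algorithm for nonsmooth, nonconvex optimization, SIAM J. Optim. 15 (2005) 751–779.

[11] A.S. Berahas, F.E. Curtis, L. Zebiane, Gradient sampling for noisy nonsmooth nonconvex optimization, arXiv:2604.00278.

[12] Yu. Nesterov, Universal gradient methods for convex optimization problems, Math. Program. 152 (2015) 381–404.

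[13] O.P. Ferreira, G.N. Grapiglia, E.M. Santos, J.C.O. Souza, A subgradient method with non-monotone line search, Comput. Optim. Appl. 84 (2023) 397–420.

[14] N. Krejić, N. Krklec Jerinkić, T. Ostojić, Spectral projected subgradient method for nonsmooth convex optimization problems, Numer. Algorithms 93 (2023) 347–365.

[15] M. Benaïm, J. Hofbauer, S. Sorin, Stochastic approximations and differential inclusions, SIAM J. Control Optim. 44 (2005) 328–348.

[16] D. Davis, D. Drusvyatskiy, S. Kakade, J.D. Lee, Stochastic subgradient method converges on tame functions, Found. Comput. Math. 20 (2020) 119–154.

[17] J. Bolte, E. Pauwels, Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning, Math. Program. 188 (2021) 19–51.

[18] P. Bianchi, W. Hachem, S. Schechtman, Convergence of constant step stochastic gradient descent for non-smooth non-convex functions, Set-Valued Var. Anal. 30 (2022) 1117–1147.

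[19] C. Josz, L. Lai, Global stability of first-order methods for coercive tame functions, Math. Program. 207 (2024) 551–576.

[20] D. Davis, D. Drusvyatskiy, Stochastic model-based minimization of weakly convex functions, SIAM J. Optim. 29 (2019) 207–239.
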